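# Adaptive Link Failures Can Steer Langevin Dynamics over a Directed Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Push-sum Langevin dynamics lets $m$ agents sample a posterior over one-way links that come and go. We let a scheduler choose the links after seeing the agents' noise, requiring only that every $B$ consecutive graphs be jointly strongly connected. For smooth, strongly convex potentials and a small constant step $\alpha$, we find a threshold at $\alpha=(m!)^{-2B}$, sharp up to factors polynomial in $m$ and $B$. Below it, the long-run Wasserstein error is at most $\sqrt\alpha\,(m!)^B$ up to such factors, and Gaussian targets attain this bound once $(m!)^B$ is large. Above it, if the gradients are linear up to a bounded term, the scheduler can make all agents approximately sample any compactly supported distribution it chooses. It alters no message, and each graph is complete with probability close to one. The noiseless method stays accurate up to the much larger step $(m!)^{-B}$. Finally, we give a single-loop variant whose error, against every scheduler, is $\alpha$ times a polynomial in $m$, $B$ and the mixing time of the network.

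## 1 Introduction

In decentralized Bayesian inference the data are spread over a network, and the agents must sample the posterior by talking to their neighbors. Real links fail, often in one direction only. Kolesov and Kungurtsev [1] addressed this by adding Langevin noise to the push-sum method of decentralized optimization, with robustness to communication failures as a stated motivation. We determine how much of that robustness survives the addition of noise.

For a deterministic method, a guarantee for every fixed sequence of graphs also covers graphs that react to the iterates. For a sampler it does not, because the graph can become correlated with the noise. This can happen when mobile agents move according to their estimates, when transmissions are triggered by the state, or when an attacker can read traffic and disable links.

As an illustration, take two agents and cut the link from the first to the second for $b$ rounds. The second agent keeps sending, so its push-sum weight falls to $2^{-b}$. Its estimate is a ratio with this weight in the denominator, and therefore carries noise of size $2^b\sqrt\alpha$. If the potential is quadratic and the outage has a fixed length, the resulting gradient errors have mean zero. Now let the outage end one round early whenever the latest noise points in an unwanted direction. The errors no longer cancel, and the network feels a force of order $2^b\sqrt\alpha/b$ in a direction chosen by whoever times the link.

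The task is to sample
$$\pi(dx)\propto\exp\Big(-\sum_{i=1}^mU_i(x)\Big)dx,\qquad x\in\mathbb R^d,\quad m\ge2,$$
where only agent $i$ knows $U_i$. Write $\bar U=\frac1m\sum_iU_i$, and let $x^*$ be its minimizer. The first assumption is in force throughout.

**Assumption 1.1.** Each $U_i$ is $C^2$, with $\mu I\preceq\nabla^2U_i\preceq LI$ for some $\mu>0$, and $|\nabla U_i(0)|\le L$.

The steering result also needs the following.

**Assumption 1.2.** There are symmetric matrices $\mu I\preceq H_i\preceq LI$ and a constant $F$ such that $|\nabla U_i(x+w)-\nabla U_i(x)-H_iw|\le F$ for all $x,w$.

The case $F=0$ is that of quadratic potentials. Put
$$N=(m!)^B .$$
Ignoring factors polynomial in $m$ and $B$, and with $\alpha$ below an inverse polynomial, our results are these.

1. For $\alpha\le N^{-2}$, the long-run error of the algorithm of [1] is at most $N\sqrt\alpha$ under every scheduler. For quadratic potentials and large $N$, some scheduler attains this (Theorem 4.5).
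2. For $\alpha\gg N^{-2}$, under Assumption 1.2, a scheduler can impose any compactly supported output distribution, to any accuracy that the margins on $\alpha$ allow (Theorem 4.6). This includes $B=1$, where every graph is strongly connected.
3. The noiseless method has error at most $N\alpha$ for $\alpha\le N^{-1}$. So does the network average of the sampler, if the potentials are quadratic and the graphs are fixed in advance (Proposition 4.8). For Gaussian targets with $N^{-2}\ll\alpha\ll N^{-1}$, corrupting the average therefore takes both noise and adaptivity.
4. A variant with momentum and a buffer has error at most $T^2\alpha$ for $\alpha\le T^{-2}$, under every scheduler with mixing time $T$ (Theorem 4.9). The scheduler in item 2 has polynomial $T$.

The proofs also give the worst-case amplification of errors by push-sum. It is $(m!)^B$ up to polynomial factors, whereas the standard estimate is of order $m^{2mB}$.

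## 2 Background

### 2.1 The network structure

In round $t$ the agents use a directed graph $\mathcal G(t)$ on $\{1,\dots,m\}$ that contains all self-loops. Agent $j$ knows its out-degree $d_j(t)$, counting itself. Set $A_{ij}(t)=1/d_j(t)$ if $j\to i$ is a link, and $A_{ij}(t)=0$ otherwise. The matrix $A(t)$ is column-stochastic.

A graph sequence is *admissible* if the union of any $B$ consecutive graphs is strongly connected. The condition in [1, 3] concerns only windows that start at multiples of $B$. Our sequences satisfy it with the same $B$, and theirs satisfy ours with $2B$. By convention $\mathcal G(t)$ is complete for $t<0$.

A *scheduler* chooses $\mathcal G(t)$ using the agents' noise up to time $t$ and its own independent randomness. The sequence it produces must always be admissible.

### 2.2 Elements of spectral theory

Let $A(t,s)=A(t-1)\cdots A(s)$, with $A(s,s)=I$. The push-sum weights are $y(t)=A(t,0)\mathbf 1$, and $y(t)=\mathbf 1$ for $t<0$. They sum to $m$. We write $\delta$ for a lower bound on them.

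A sequence has *mixing time* at most $T$ if any two columns of any $A(s+T,s)$ are within $\ell^1$ distance $1$. By submultiplicativity, each column of $A(t,s)$ is then within $\ell^1$ distance $2\cdot2^{-\lfloor(t-s)/T\rfloor}$ of $y(t)/m$.

Errors propagate through push-sum by the kernel
$$K_{ij}(t,s)=\frac{A_{ij}(t,s)}{y_i(t)}-\frac1m .$$
Nedić and Olshevsky [3] bound it by a multiple of $\lambda^{t-s}/\delta$, where both $\delta$ and $1-\lambda$ are bounded below by roughly $m^{-mB}$. Summing over $s$ gives the factor $m^{2mB}$ mentioned above.

### 2.3 Previous Work

Decentralized Langevin methods for undirected graphs were developed in [4, 5, 6]. The paper [1] treats time-varying directed graphs through push-sum [2, 3], with diminishing steps. DIGing-SGLD [7] reaches error $O(\sqrt\alpha)$ on time-varying undirected graphs whose mixing matrices are deterministic. We know of no earlier lower bound for a decentralized sampler whose graph depends on its noise.

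Exponentially slow consensus under changing graphs is known [9]. For fixed digraphs, [8] studies how unequal weights affect optimization and reduces their effect by repeated gossip. Our scheduler uses unequal weights while keeping consensus fast.

Adaptive adversaries are standard in the theory of dynamic networks [12]. Steering a random process by occasional informed choices appears in biased random walks [13] and in feedback ratchets of the Maxwell-demon type [14].

We borrow several tools. Weighted convex functionals for products of stochastic matrices appear in [10], and summing disagreement over all times is in the spirit of [11]. The comparison with a centralized chain follows [1, 17]. Our variant combines the local momentum of [5] with a buffer similar to the surplus variable of [15], and uses the contraction argument of [16].

### 2.4 Probability Distances

We write $\|\cdot\|_p$ for the $L^p$ norm of a random vector. The distance $W_2(X,\pi)$ is the infimum of $\|X-Y\|_2$ over couplings with $Y\sim\pi$. A coupling with $\mathbb P(|X-Y|>\varepsilon)\le\varepsilon$ shows that the two laws are within Prokhorov distance $\varepsilon$.

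Constants $C$ depend only on $d,\mu,L,F$ and the friction $\Gamma$ introduced below. The letter $P$ denotes a quantity $C(mB)^C$, and $P_\varepsilon$ a quantity $C(mB/\varepsilon)^C$. Their values may change from line to line. Each statement asserts that suitable values exist.

## 3 Algorithm

Let $\xi_i(t)$ be independent standard Gaussian vectors. We use exact gradients and, unless stated otherwise, a constant step. Starting from $X(0)=0$, the algorithm of [1] is
$$\begin{aligned}
Z_i(t+1)&=[A(t)X(t)]_i\,/\,y_i(t+1),\\
X_i(t+1)&=[A(t)X(t)]_i-\alpha\nabla U_i(Z_i(t+1))+\sqrt{2\alpha}\,\xi_i(t+1).
\end{aligned}\tag{1}$$
Agent $i$ reports $Z_i(t)$. The network average is $\bar X=\frac1m\sum_iX_i$.

In our variant each agent also holds a velocity $V_i$, which it never sends, and a buffer $Q_i$, which it splits like $X_i$. Both start at zero. Fix $\Gamma\ge\sqrt{2L}$, put $\theta_i(t)=\min\{1,y_i(t)\}$, define $Z$ as in (1), and iterate
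$$\begin{aligned}
\tilde Q_i(t+1)&=[A(t)Q(t)]_i+\alpha V_i(t),\\
X_i(t+1)&=[A(t)X(t)]_i+\theta_i(t+1)\tilde Q_i(t+1),\\
Q_i(t+1)&=(1-\theta_i(t+1))\tilde Q_i(t+1),\\
V_i(t+1)&=(1-\alpha\Gamma)V_i(t)-\alpha\nabla U_i(Z_i(t+1))+\sqrt{2\Gamma\alpha}\,\xi_i(t+1).
\end{aligned}\tag{2}$$
An agent of small weight thus forwards most of its update for others to apply. Messages contain $2d+1$ numbers. For (2) we define $\bar X=\frac1m\sum_i(X_i+Q_i)$.

Averaging either algorithm over the agents gives a recursion for $\bar X$, or for $(\bar X,\bar V)$. Replacing every $Z_i(t+1)$ in it by the current average defines the *centralized chain* $\hat X(t)$. We drive it with the same noise. Its law does not depend on the scheduler.

The attack uses two graphs. In the *drain* graph, agent $k$ sends to agents $1,\dots,k$. The *feed* graph adds the links $k\to k+1$ and is strongly connected. The *ladder* is the admissible sequence that repeats one feed round followed by $B-1$ drain rounds.

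## 4 Theoretical Results

We state four lemmas and then the theorems. All proofs are in the Appendix. The first lemma determines the worst-case weight up to a factor $2m$.

**Lemma 4.1.** Every admissible sequence satisfies $y_i(t)\ge m/N$ for all $i,t$. Under the ladder, some weight falls to at most $2m^2/N$ within $m^3B$ rounds.

The second shows that small weights and slow mixing together cost only one factor of $1/\delta$.

**Lemma 4.2.** Suppose an admissible sequence has all weights at least $\delta$, and put $\tau=36m^3B^2/\delta$. There is an absolute constant $C_0$ such that, for all $n\ge0$, both
$$\sum_{s\le t-n}\sum_j|K_{ij}(t,s)|\qquad\text{and}\qquad\sum_{t\ge s+n}\sum_i|K_{ij}(t,s)|$$
are at most $C_0\,\tau\,(1+\log(m/\delta))\,e^{-n/\tau}$.

Hence the summed kernel is at most $PN$. Under the ladder a single entry $K_{ii}(t+1,t)$ reaches $N/(2m^3)-1$, so this is sharp up to the polynomial.

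**Lemma 4.3.** Consider a scheduler that keeps all weights at least $\delta\in[1/N,1]$. For all $i,t$, both $\|Z_i(t+1)-\hat X(t)\|_2$ and $\|\bar X(t)-\hat X(t)\|_2$ are at most

- (a) $P\sqrt\alpha/\delta$ for (1), if $\alpha\le\delta/P$;
- (b) $P\alpha/\delta$ for (1) without noise, if $\alpha\le\delta/P$;
- (c) $PT^2\alpha$ for (2), if the mixing time is always at most $T$ and $\alpha\le1/(PT^2)$.

We now describe one unit of the attack. Fix a level
$$2m^2/N\le\delta_*\le\mu/(2mL).\tag{3}$$
Run the ladder from $y=\mathbf 1$ until some weight is at most $\delta_*$ for the first time. Say this takes $n-1\le m^3B$ rounds. Let $\delta$ be the smallest weight at that time, held by agent $j$. A weight falls by at most a factor $m$ per round, so $\delta_*/m\le\delta\le\delta_*$. Put $\sigma=\sqrt\alpha/\delta$.

A *slot* consists of $n$ consecutive rounds $s,\dots,r$, where $r=s+n-1$.

- In an *idle* slot every graph is complete.
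- In a slot that is *active in the unit direction $v$*, round $s$ is complete and the other rounds follow the ladder. The one exception is that round $r$ is made complete if $\langle\xi_j(r),v\rangle\ge0$.

Any concatenation of slots is admissible. Its weights are at least $\delta$, and its mixing time is at most $n$.

**Lemma 4.4.** Let Assumption 1.2 hold, let (1) use steps $\alpha_t\in[\alpha,2\alpha]$, and suppose $\sqrt\alpha\,\sigma\le1/P$. Condition on the history up to time $s$, including the type and direction of the slot. With $x=\bar X(s)$ and $h=\sum_{t=s+1}^{s+n}\alpha_t$,
$$\mathbb E\bar X(s+n)=x-h\nabla\bar U(x)+g+\rho,\qquad|\rho|\le hF+P\alpha^{3/2}\sigma(1+\sigma+|x|).$$
Here $g=0$ in an idle slot, and $\langle g,v\rangle\ge\alpha\sigma/P$ in an active one. Moreover $\|\bar X(t)-x\|_4\le P(\sqrt\alpha+\alpha|x|)$ for $s\le t\le s+n$.

These lemmas give both sides of the threshold.

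**Theorem 4.5 (worst-case error).** Consider algorithm (1).

(a) If $\alpha\le1/(PN)$, then for every scheduler, every $i$ and every $t\ge1$,
$$W_2(Z_i(t),\pi)\le Ce^{-\alpha t/C}+PN\sqrt\alpha .$$

(b) If the potentials are quadratic, $N\ge P$ and $\alpha\le1/P$, then some scheduler gives, for every $i$,
$$\limsup_{t\to\infty}W_2(Z_i(t),\pi)\ge\min\{N\sqrt\alpha,1\}/P .$$

Both statements also hold with $\bar X(t)$ in place of $Z_i(t)$.

**Theorem 4.6 (steering).** Let Assumption 1.2 hold, let $0<\varepsilon\le1/2$, and suppose
$$P_\varepsilon N^{-2}\le\alpha\le1/P_\varepsilon .$$
Let $z(t)$ be any deterministic path with $|z(t)|\le1/\varepsilon$ and $|z(t+1)-z(t)|\le\alpha/\varepsilon$. There is a scheduler under which algorithm (1) satisfies
$$\mathbb P\Big(\max_i|Z_i(t)-z(t)|>\varepsilon\Big)\le\varepsilon\qquad\text{for all }t\ge C\alpha^{-1}\log(1/\varepsilon).$$
Each $\mathcal G(t)$ is complete with probability at least $1-\varepsilon$, and the mixing time is at most $m^3B+1$.

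In particular, let $\nu$ be any distribution on the ball of radius $1/\varepsilon$. Some scheduler puts the law of every $Z_i(t)$ within Prokhorov distance $\varepsilon$ of $\nu$ at all these times.

The experiments in [1] use polynomially decaying steps, which remain exposed for an exponentially long time.

**Corollary 4.7.** Let Assumption 1.2 hold, and let $\alpha_t=a(1+t)^{-\gamma}$ with $0<\gamma<1$. Allow the constants to depend on $a$ and $\gamma$. For each time $t$ with $P_\varepsilon\le t\le(N^2/P_\varepsilon)^{1/\gamma}$ and each $\nu$ as above, some scheduler puts the law of every $Z_i(t)$ within Prokhorov distance $\varepsilon$ of $\nu$.

Removing the noise, or removing the adaptivity in the Gaussian case, improves $\sqrt\alpha$ to $\alpha$.

**Proposition 4.8.** Let $\alpha\le1/(PN)$.

(a) Without noise, (1) satisfies $|Z_i(t)-x^*|\le Ce^{-\alpha t/C}+PN\alpha$ for every admissible sequence.

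(b) With noise, quadratic potentials and a deterministic admissible sequence, $W_2(\bar X(t),\pi)\le Ce^{-\alpha t/C}+PN\alpha$.

Finally, the variant has error of order $\alpha$ against adaptive schedulers, with no factor $1/\delta$.

**Theorem 4.9 (robust variant).** Consider any scheduler whose sequences have mixing time at most $T$. If $\alpha\le1/(PT^2)$, then algorithm (2) satisfies, for every $i$ and $t\ge1$,
$$W_2(Z_i(t),\pi)\le Ce^{-\alpha t/C}+PT^2\alpha .$$

## 5 Examples

We report no simulations. This section records what the theorems say in familiar cases.

### 5.1 Notes on Parameter Tuning

To guarantee accuracy $\varepsilon$ for (1), it suffices to take $\alpha=\varepsilon^2/(PN^2)$ and run for $PN^2\varepsilon^{-2}\log(1/\varepsilon)$ rounds. For (2), $PT^2\varepsilon^{-1}\log(1/\varepsilon)$ rounds suffice.

With two agents, $N=2^B$. For fixed $\varepsilon$ and $\alpha\to0$, one-way outages of $(\frac12+o(1))\log_2(1/\alpha)$ rounds are enough to steer (1).

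Agreement among the agents at a given time does not rule out the attack, since they agree with high probability in Theorem 4.6. The weights are more informative. By Lemma 4.3(a), a scheduler that keeps them well above $P\sqrt\alpha$ causes little bias.

### 5.2 Bayesian Linear and Logistic Regression

For $U_i(x)=\frac\mu2|x|^2+\frac12\sum_k(\langle a_{ik},x\rangle-b_{ik})^2$, Assumption 1.2 holds with $F=0$, and all our results apply.

For $U_i(x)=\frac\mu2|x|^2+\sum_k\log(1+e^{-b_{ik}\langle a_{ik},x\rangle})$ with $b_{ik}=\pm1$, it holds with $H_i=\mu I$ and $F=2\max_i\sum_k|a_{ik}|$. Theorem 4.6 therefore applies.

In both models the scheduler needs no access to the data. In each active slot it uses the current average and the sign of one projection of one noise vector.

## 6 Conclusion

Push-sum Langevin dynamics has a threshold at $\alpha=(m!)^{-2B}$, up to polynomial factors. Below it the method withstands every adaptive scheduler. Above it, for small steps and asymptotically linear gradients, the timing of the links can determine the output. Momentum and a buffer remove the dependence on small weights.

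The lower bounds concern algorithm (1), not all protocols. Labelled agents that know $mB$ can, for example, flood all gradients using messages $m$ times longer. The mixing time in Theorem 4.9 can itself be exponential for other admissible sequences, and we have not optimized the polynomial factors. We leave open which outputs can be imposed without Assumption 1.2, and how gradient tracking behaves under adaptive scheduling.

## 7 Appendix: Proofs of Theoretical Results

### Proof of Lemma 4.1

*Lower bound.* Let $w_k$ be the infimum, over all times and all sets $S$ of $k-1$ agents, of the total weight outside $S$. Then $w_1=m$, and $w_m$ is the infimum of the individual weights.

Fix $S$ with $|S|=k-1$, where $2\le k\le m$. An agent with at least one recipient outside $S$ places at least a fraction $1/k$ of its weight outside $S$. Because of the self-loops, this applies to every agent outside $S$. So the weight outside $S$ falls by at most a factor $k$ per round.

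Among the $B$ rounds before any given time, there is one in which some $j\in S$ has a link leaving $S$. The agents outside $S\setminus\{j\}$ hold weight at least $w_{k-1}$. After that round, the weight outside $S$ is therefore at least $w_{k-1}/k$. Hence $w_k\ge k^{-B}w_{k-1}$, and $w_m\ge m/N$.

*The ladder.* First take a nonnegative $B$-periodic solution $u(t)$ of $u(t+1)=A(t)u(t)$ with total mass $m$, where round $0$ is a feed round. One exists by the Perron–Frobenius theorem. Define $u_{m+1}(1)=u_m(0)/m$, and $u_{m+1}(l)=0$ for $2\le l\le B$. For $2\le k\le m$, the two graphs give
$$u_k(1)=\frac{u_{k-1}(0)}k+u_{k+1}(1),\qquad u_k(l)=\frac{u_k(l-1)}k+u_{k+1}(l)\quad(2\le l\le B).$$
Put $S_k=u_{k-1}(0)+\sum_{l=1}^Bk^lu_{k+1}(l)$. Then $u_k(l)\le k^{-l}S_k$ for $1\le l\le B$, and $u_k(0)=u_k(B)=k^{-B}S_k$.

We claim, by downward induction on $k$, that
$$u_k(l)\le\frac k{k-1}\,k^{-l}\,u_{k-1}(0)\qquad(1\le l\le B).$$
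For $k=m+1$ this holds by definition. If it holds for $k+1$, then
$$S_k\le u_{k-1}(0)+Bu_k(0)=u_{k-1}(0)+Bk^{-B}S_k\le u_{k-1}(0)+S_k/k,$$
because $B\le k^{B-1}$. This proves the claim for $k$. Taking $l=B$ and multiplying over $k$ gives $u_m(0)\le m\,u_1(0)/N\le m^2/N$.

In every ladder round, each agent gives agent $1$ at least a fraction $1/m$ of its weight. Hence $|y(t)-u(t)|_1\le2m(1-1/m)^t$. At $t=B\lceil m\log m!\rceil\le m^3B$ we obtain $y_m(t)\le(m^2+2m)/N\le2m^2/N$. ∎

### Proof of Lemma 4.2

For the first sum, fix $(i,t)$ and put $q_j(u)=A_{ij}(t,u)/y_i(t)$ for $u\le t$. For the second, fix $(j,s)$ and put $q_i(u)=A_{ij}(u,s)/y_i(u)$ for $u\ge s$. In both cases $q\ge0$, $\sum_ky_k(u)q_k(u)=1$, and the kernel equals $q-1/m$. Define the relative entropy
$$\mathcal H(u)=\sum_ky_k(u)\,q_k(u)\log(mq_k(u))\ge0 .$$
At the fixed time it is at most $\log(m/\delta)$.

*Dissipation.* Let $f_{kl}=A_{kl}(u)y_l(u)$. Its marginals are $y(u+1)$ and $y(u)$, and $f_{kl}\ge\delta/m$ on every link $l\to k$. In the first case $q_l(u)$ is the $f$-weighted average of the values $q_k(u+1)$. In the second, $q_k(u+1)$ is the $f$-weighted average of the values $q_l(u)$.

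The Bregman divergence of $a\log a$ satisfies $a\log(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$. Thus, moving one round away from the fixed time, $\mathcal H$ decreases by at least
$$\frac\delta m\sum_{l\to k\text{ in }\mathcal G(u)}\Big(\sqrt{q_k(u+1)}-\sqrt{q_l(u)}\Big)^2.\tag{4}$$

Divide time into windows of $B$ rounds, numbered $0,1,\dots$ away from the fixed time. Let $\mathcal H_l$ be the entropy at the near end of window $l$. Let $\omega_l$ be the oscillation of $\sqrt q$ over the $(B+1)m$ agent–time pairs of that window. The links, including self-loops, form a connected undirected graph on these pairs. Cauchy–Schwarz along a path, together with (4), gives
$$\omega_l^2\le R\,(\mathcal H_l-\mathcal H_{l+1}),\qquad R=2Bm^2/\delta.\tag{5}$$

*Decay.* Since $1/m$ is a weighted average of $q$, throughout window $l$ we have
$$|mq_k-1|\le m\omega_l^2+2\sqrt m\,\omega_l.\tag{6}$$
If $\sqrt m\,\omega_l\le1$, bounding relative entropy by the $\chi^2$ divergence gives $\mathcal H_l\le9m\omega_l^2$. Otherwise
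$$\mathcal H_l\le\log\max_k(mq_k)\le2\log(1+\sqrt m\,\omega_l)\le2m\omega_l^2.$$
In either case (5) yields $\mathcal H_{l+1}\le(1-\frac1{9mR})\mathcal H_l$. Summing (5) then gives
$$\sum_{l\ge k}\omega_l^2\le R\,\mathcal H_0\,e^{-k/(9mR)}.$$
Cauchy–Schwarz on consecutive groups of $\lceil9mR\rceil$ windows gives
$$\sum_{l\ge k}\omega_l\le C_0\sqrt m\,R\sqrt{\mathcal H_0}\;e^{-k/(18mR)}.$$
By (6), each sum in the lemma is at most $B\sum_{l\ge\lfloor n/B\rfloor}(m\omega_l^2+2\sqrt m\,\omega_l)$. The result follows because $\tau=18mRB$. ∎

### The centralized chain

The following facts are standard. We include the argument to show that the constants do not depend on $m$.

**Lemma 7.1.** Let $\alpha\le1/C$. The noiseless step of either centralized chain contracts by a factor $1-\alpha/C$, in a Euclidean norm equivalent to the usual one up to $C$. Also $\|\hat X(t)\|_p\le C\sqrt p$ for $p\ge2$, and
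$$W_2(\hat X(t),\pi)\le Ce^{-\alpha t/C}+C\sqrt\alpha .$$
The last term improves to $C\alpha$ for (2), and for (1) with quadratic potentials.

*Proof.* The chains are the Euler schemes for
$$dx=-\nabla\bar U(x)\,dt+\sqrt{2/m}\,dW$$
and for
$$dx=v\,dt,\qquad dv=-(\Gamma v+\nabla\bar U(x))\,dt+\sqrt{2\Gamma/m}\,dW.$$
Both diffusions have stationary position law $\pi$, and their stationary second moments are at most $C$.

Contraction is immediate for the first scheme. For the second, let $(x,v)$ be the difference of two states and put $w=x+2v/\Gamma$. The gradient difference is $Hx$ for some symmetric $\mu I\preceq H\preceq LI$. Along the drift,
$$\frac d{dt}\frac{|x|^2+|w|^2}2=-\frac\Gamma2|w-x|^2-\frac2\Gamma\langle w,Hx\rangle\le-\frac\mu\Gamma(|x|^2+|w|^2).$$
Here we used $2\langle w,Hx\rangle\ge\mu(|x|^2+|w|^2)-L|w-x|^2$ and $\Gamma^2\ge2L$. An Euler step adds a relative error $O(\alpha^2)$.

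Couple each scheme synchronously with its stationary diffusion. The one-step error has $L^2$ norm at most $C\alpha^{3/2}$, and contraction gives the general bound. In the two special cases, that error is a conditionally centered term of norm at most $C\alpha^{3/2}$ plus a term of norm at most $C\alpha^2$. The mean squared distance then satisfies $a_{t+1}\le(1-\alpha/C)a_t+C\alpha^3$, which gives the improved bound.

Finally, contraction makes $\hat X(t)$ a $C$-Lipschitz function of the Gaussian noise. Its second moment is bounded, so Gaussian concentration gives the $L^p$ bound. ∎

### Proof of Lemma 4.3

Put $E(t)=\max_i|Z_i(t)-\bar X(t-1)|$. Let $D(t)$ be the distance between the averaged state and the centralized chain, in the norm of Lemma 7.1. Then $D(0)=0$ and
$$D(t)\le(1-\alpha/C)D(t-1)+C\alpha E(t).$$
Take $p=\max\{2,\log\lceil\tau\rceil\}\le P$. Fix a finite horizon, and write $[f]$ for the supremum of $\|f(t)\|_p$ up to that horizon. All such quantities below are finite, and $[D]\le C[E]$. Consequently
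$$\big[\max_i|\nabla U_i(Z_i)|\big]\le P(1+[E]).\tag{7}$$

Whenever $X(t)=A(t-1)X(t-1)+e(t)$ and $X(0)=0$, we have
$$Z_i(t)-\frac1m\sum_jX_j(t-1)=\sum_{s<t}\sum_jK_{ij}(t,s)\,e_j(s).\tag{8}$$

*Parts (a) and (b).* Lemma 4.2 holds for every realization of the graphs. Split the sum in (8) into deterministic blocks of $\lceil\tau\rceil$ times, numbered backwards from $t$. This gives
$$E(t)\le\frac P\delta\sum_{l\ge0}e^{-l}\max_{s\in\text{block }l}\ \max_j|e_j(s)|.$$
The maximum over a block increases $L^p$ norms by a factor at most $\lceil\tau\rceil^{1/p}\le3$. So $[E]\le(P/\delta)[\max_j|e_j|]$, with no independence assumption.

By (7), $[\max_j|e_j|]\le P\sqrt\alpha+P\alpha(1+[E])$, and the first term is absent without noise. For $\alpha\le\delta/P$, the term in $[E]$ is absorbed on the left. This proves (a) and (b).

*Part (c).* Consider a unit of mass placed in a buffer. It moves by the matrices $A(t)$, and a fraction $\theta_i$ is removed at agent $i$. Let $n_1=T\lceil\log_2(4m)\rceil$.

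After $n_1$ rounds some agent has weight at least $1$. Without removal, that agent would hold at least $1/(2m)$ of the unit, by the mixing bound in Section 2.2. It removes all it holds. So at most $1-1/(2m)$ of the unit survives. For every realization, therefore,
$$\sum_i|\tilde Q_i(t)|\le C\sum_{s\le t}e^{-(t-s)/(2mn_1)}\sum_j\alpha|V_j(s-1)|,$$
and $[\sum_i|\tilde Q_i|]\le PT\alpha[\max_j|V_j|]$.

Now apply (8) with $e_j=\theta_j\tilde Q_j$. Both $A_{ij}(t,s)y_j(s)/y_i(t)$ and $y_j(s)/m$ lie in $[0,1]$. Together with the mixing bound and $\theta_j\le y_j$, this gives
$$|K_{ij}(t,s)|\,\theta_j(s)\le\min\big\{1,\ 2N\,2^{-\lfloor(t-s)/T\rfloor}\big\}.$$
The sum of the right side over $s$ is at most $CT\log(2N)\le PT$. Including the buffer's own contribution to $\bar X$, we get $[E]\le PT^2\alpha[\max_j|V_j|]$.

The linear recursion for $V_j$ and (7) give $[\max_j|V_j|]\le P(1+[E])$. Absorbing $[E]$ proves (c). None of the bounds depends on the horizon. ∎

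Theorem 4.5(a), Proposition 4.8(a) and Theorem 4.9 now follow from Lemmas 4.1, 4.3 and 7.1, with $\delta=1/N$.

### Proof of Lemma 4.4

The complete round $s$ gives $y(s+1)=\mathbf 1$ and $Z_i(s+1)=x$. Afterwards,
$$Z_i(t+1)=\sum_kM_{ik}(t)\Big(Z_k(t)+\frac{-\alpha_t\nabla U_k(Z_k(t))+\sqrt{2\alpha_t}\,\xi_k(t)}{y_k(t)}\Big),$$
where $M_{ik}(t)=A_{ik}(t)y_k(t)/y_i(t+1)$ is row-stochastic. Unroll this as $Z_i=x+Z_i^\xi+Z_i^\nabla$, separating the noise terms from the gradient terms. With maxima taken over the slot,
$$\max|Z^\xi|\le2n\sigma\max|\xi|,\qquad\max|Z^\nabla|\le2nL\sqrt\alpha\,\sigma\big(1+|x|+\max|Z^\xi|+\max|Z^\nabla|\big).$$
Since $n\le P$ and $\sqrt\alpha\,\sigma\le1/P$, it follows that
$$\|\max|Z^\xi|\|_4\le P\sigma,\qquad\|\max|Z^\nabla|\|_4\le P\sqrt\alpha\,\sigma(1+\sigma+|x|).\tag{9}$$

Averaging (1) gives
$$\bar X(t)-\bar X(t-1)=-\frac{\alpha_t}m\sum_i\nabla U_i(Z_i(t))+\frac{\sqrt{2\alpha_t}}m\sum_i\xi_i(t).$$
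With (9), this proves the fourth-moment bound. Assumption 1.2 and (9) give the formula for the mean, with
$$g=-\frac1m\sum_{t=s+1}^{r+1}\alpha_t\sum_iH_i\,\mathbb EZ_i^\xi(t).$$

In an idle slot, $Z^\xi$ is a linear function of centered noise with deterministic coefficients, so $g=0$. In an active slot the same is true for $t\le r$.

At $t=r+1$ the coefficients depend only on the sign of $\langle\xi_j(r),v\rangle$. Every other noise vector is independent of this sign and contributes mean zero. Let $A$ and $y'$ be the last ladder matrix and the weights it produces. The coefficient of $\xi_j(r)$ in $Z_i^\xi(r+1)$ is $\sqrt{2\alpha_r}A_{ij}/y_i'$ if the sign is negative, and $\sqrt{2\alpha_r}/m$ otherwise. Also
$$\mathbb E[\xi\,\mathbf 1_{\langle\xi,v\rangle<0}]=-c_0v,\qquad\mathbb E[\xi\,\mathbf 1_{\langle\xi,v\rangle\ge0}]=c_0v,$$
where $c_0$ is the standard normal density at zero. Therefore
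$$g=\frac{c_0\,\alpha_{r+1}\sqrt{2\alpha_r}}m\sum_i\Big(\frac{A_{ij}}{y_i'}-\frac1m\Big)H_iv .$$
We have $A_{jj}\ge1/m$, $y_j'=\delta$ and $\mu I\preceq H_i\preceq LI$. So the inner product of the last sum with $v$ is at least $\mu/(m\delta)-L$, which by (3) is at least $\mu/(2m\delta)$. Thus $\langle g,v\rangle\ge\alpha\sigma/P$. ∎

### Proof of Theorem 4.5(b)

Take $\delta_*=\max\{2m^2/N,\sqrt\alpha\}$. This satisfies (3) when $N\ge P$ and $\alpha\le1/P$, and it gives
$$\min\{N\sqrt\alpha,1\}/(2m^2)\le\sigma\le m .$$
Let $v$ be a unit eigenvector of $\nabla^2\bar U$, with eigenvalue $\lambda\in[\mu,L]$. Make every slot active in direction $v$.

Since $\delta\ge\sqrt\alpha/m$, Lemmas 4.3(a) and 7.1 give $\mathbb E|\bar X(t)|\le P$. As $F=0$, the remainder in Lemma 4.4 has expected norm at most $P\alpha^{3/2}\sigma$. For $\alpha\le1/P$ this is at most half the lower bound on $\langle g,v\rangle$. Hence $a_k=\langle\mathbb E\bar X(kn)-x^*,v\rangle$ satisfies
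$$a_{k+1}\ge(1-\lambda n\alpha)a_k+\alpha\sigma/P,$$
and $\liminf_ka_k\ge\sigma/P$.

The mean of $\pi$ is $x^*$, and $W_2$ is at least the distance between means. Since $Z_i(kn+1)=\bar X(kn)$, the bound holds for every agent and for the average. ∎

### Proof of Theorem 4.6 and Corollary 4.7

We allow steps in $[\alpha,2\alpha]$ and an initial average with fourth moment at most $C$.

Let $\sigma_*=C_1(mB/\varepsilon)^{C_1}$, with $C_1$ large enough for the estimates below, and set $\delta_*=\sqrt\alpha/\sigma_*$. The polynomial $P_\varepsilon$ is chosen after $C_1$. The two conditions on $\alpha$ then ensure (3). They also give $\sigma_*\le\sigma\le m\sigma_*$ and $\sqrt\alpha\,\sigma^2\le\varepsilon^3/P$.

*The scheduler.* At the start $s$ of a slot, put $w=\bar X(s)-z(s)$ and $u=|w|$. With probability $\varepsilon/2$, independently of the past, make the slot active in direction $v=-w/u$ (any direction if $u=0$). Otherwise leave it idle. The assertions about the graphs are then immediate.

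*Drift.* Let $\Delta$ be the change of $w$ over the slot, and condition on the past. Strong convexity gives
$$\langle w,\nabla\bar U(\bar X(s))\rangle\ge\mu u^2-Cu/\varepsilon .$$
The target moves by at most $n\alpha/\varepsilon$, and $|\bar X(s)|\le u+1/\varepsilon$. So Lemma 4.4 gives
$$\langle w,\mathbb E\Delta\rangle\le-\mu hu^2-\frac{\varepsilon\alpha\sigma}Pu+\frac{P\alpha}\varepsilon u+P\alpha^{3/2}\sigma u^2 .$$
The last two terms are absorbed by the first two, because $\sigma\ge P/\varepsilon^2$, $\sqrt\alpha\,\sigma\le1/P$ and $h\ge\alpha$. Thus
$$\langle w,\mathbb E\Delta\rangle\le-\frac{\mu h}2u^2-\frac{\varepsilon\alpha\sigma}Pu,\qquad\|\Delta\|_4\le P(\sqrt\alpha+\alpha u).$$

Now use $|w+\Delta|^4\le u^4+4u^2\langle w,\Delta\rangle+C(u^2|\Delta|^2+|\Delta|^4)$. It yields
$$\mathbb E|w+\Delta|^4\le(1-\mu h)u^4-\frac{\varepsilon\alpha\sigma}Pu^3+P\alpha u^2+P\alpha^2 .$$
The supremum over $u\ge0$ of the last three terms is at most $P\alpha(\varepsilon\sigma)^{-2}+P\alpha^2$. By our choices this is at most $\mu h\varepsilon^5/128$.

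Initially $\mathbb Eu^4\le C\varepsilon^{-4}$. Iterating, we get $\mathbb Eu^4\le\varepsilon^5/64$ at the start of every slot after time $C\alpha^{-1}\log(1/\varepsilon)$.

*Conclusion.* Let $s<t\le s+n$ for such a slot. There are three ways to fail.

- The event $u>\varepsilon/2$ has probability at most $\varepsilon/4$, by Markov's inequality.
- The slot is active with probability $\varepsilon/2$.
- Outside these two events, $Z_i(t)=\bar X(t-1)$ for all $i$. By Lemma 4.4, $Z_i(t)-z(t)-w$ then has conditional $L^4$ norm at most $P\sqrt\alpha$. Its norm exceeds $\varepsilon/2$ with probability at most $\varepsilon/4$.

The probabilities sum to at most $\varepsilon$. For a target distribution $\nu$, the scheduler first draws $z\sim\nu$ and then uses the constant path $z$. This proves the theorem.

For the corollary, keep the graph complete until time $\lceil t/2\rceil$. Up to then the average is a centralized Langevin chain. After a number of steps bounded by a constant, it satisfies $\mathbb E|\bar X(k)|^4\le(1-\mu\alpha_k)\mathbb E|\bar X(k-1)|^4+C\alpha_k$. Its fourth moment is therefore at most $C$.

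On the remaining interval the steps lie in $[\alpha_t,2\alpha_t]$. The assumed range of $t$ gives $P_\varepsilon N^{-2}\le\alpha_t\le1/P_\varepsilon$ and $t\alpha_t\ge C\log(1/\varepsilon)$. The argument above applies with $\alpha=\alpha_t$. ∎

### Proof of Proposition 4.8(b)

With quadratic potentials and deterministic graphs, both (1) and the centralized chain are linear in the inputs $b_j(s)=-\alpha\nabla U_j(0)+\sqrt{2\alpha}\,\xi_j(s)$. Hence
$$\bar X(t)-\hat X(t)=\sum_{s\le t}\sum_jG_j(t,s)\,b_j(s)$$
for deterministic matrices $G_j(t,s)$. Put $\beta=\mu\alpha/2$. We show that
$$\|G_j(t,s)\|\le PN\alpha\,e^{-\beta(t-s)}.\tag{10}$$

Run the linear system with a single unit input at $(j,s)$, and write $\langle f\rangle=\sum_{u=s}^te^{\beta(u-s)}|f(u)|$. Take $\delta=1/N$ in Lemma 4.2. The condition on $\alpha$ gives $\beta\tau\le1/2$, so the second estimate of that lemma implies, for all $k$ and $s'$,
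$$\sum_{u\ge s'}e^{\beta(u-s')}\sum_i|K_{ik}(u,s')|\le PN .$$
For $u>s$, the perturbations in (8) are $e_i(u)=-\alpha H_iZ_i(u)$. Therefore
$$\langle E\rangle\le PN\big(1+\alpha\langle\bar X\rangle+\alpha\langle E\rangle\big).$$

The recursion $|\bar X(u)|\le(1-\mu\alpha)|\bar X(u-1)|+\alpha LE(u)$ gives $\alpha\langle\bar X\rangle\le C(1+\alpha\langle E\rangle)$. Since $\alpha\le1/(PN)$, we obtain $\langle E\rangle\le PN$. The difference $\bar X-\hat X$ obeys the same recursion and vanishes at time $s$. Its norm at time $t$ is thus at most $\alpha Le^{-\beta(t-s)}\langle E\rangle$, which is (10).

By (10), the deterministic inputs contribute at most $PN\alpha\sum_{k\ge0}\alpha e^{-\beta k}\le PN\alpha$. The noise inputs are independent and centered, so they contribute at most $PN\alpha\,(\sum_{k\ge0}\alpha e^{-2\beta k})^{1/2}\le PN\alpha$ in $L^2$. The quadratic case of Lemma 7.1 completes the proof. ∎
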